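\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{defn}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{cor}{Corollary}
\newcommand{\head}[1]{\medskip\noindent{\bf #1.} }

\title{A Logarithmic Approximation for the Synchronized Traveling Salesman Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the synchronized traveling salesman problem of Pap and Varny\'u, each of $k$ agents must tour all $n$ nodes of a graph within time $T$, and no two agents may crash. The quality of such an agency is measured by its strength $\max\{n/k,T/n\}$, which is to be minimized.

We give a polynomial time $O(\log n)$-approximation of the optimal strength in every connected graph. Given $k$ and $T$, our algorithm either reports correctly that no agency exists, or finds one with $\Omega(k)$ agents and time horizon $O((T+k\log n)\log n)$. Up to these losses, there are only two obstacles to synchronization: unavoidable nodes of high degree, and dead ends with too little room for passing. We also show that this description of the obstacles must lose a factor of $\Omega(\sqrt{\log n/\log\log n})$ in the time horizon, even for trees of maximum degree 3.
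\end{abstract}

\section{Introduction}

This paper determines, within a logarithmic factor, how well salesmen can be synchronized in an arbitrary graph.

The problem is due to Pap and Varny\'u \cite{PV}, who proposed it as the traveling salesman counterpart of the dynamic flows of Ford and Fulkerson \cite{FF}. They showed that strength 1 characterizes Hamiltonian graphs, so the exact optimum is NP-hard to compute. They proved the lower bound $T/k\ge4$ for trees, and constructed agencies of strength 2 in 3-edge-connected cubic graphs. We know of no earlier approximation guarantee, even for trees.

The rules of motion are those of pebble motion with rotations. Reachability is well understood through the work of Kornhauser, Miller, Spirakis \cite{KMS} and Yu, Rus \cite{YR}. Yu and LaValle \cite{YL} route indistinguishable agents in a linear number of steps, and McManamon and Yu \cite{MY} bound the time for routing a permutation in several graph classes. If neighbors are allowed to swap, a spanning tree of small degree can imitate a Hamiltonian path, as Angel and Shinkar \cite{AS} show in their work on acquaintance time. Without swaps, small degrees are not enough: a path admits only one agent.

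The theorem of Ford and Fulkerson reduces a dynamic problem to a static one. We prove an approximate reduction of this kind for agencies. The static object is a spanning subgraph of small degree without certain dead ends, which we call alleys. A good agency implies that such a subgraph exists and can be found (Section 3), and such a subgraph yields a good agency (Section 4). Section 5 shows that the correspondence is not tight up to constants, and Section 6 derives the algorithm.

Several ideas are borrowed. Agents that follow one itinerary with delays appear in \cite{PV}. Pushing agents aside and restoring them later is standard in pebble motion \cite{KMS,LB}, and lower bounds that count changes of order appear in \cite{Foe,MY}. Our timetable, which does work of size $2^j$ once in $2^j$ rounds, is modeled on the tape simulation of Hennie and Stearns \cite{HS}. We also use the standard heavy path and long path decompositions of a tree.

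\section{Problem Setting}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes. Logarithms have base 2. All hidden constants are absolute, and we do not optimize them.

A {\bf placement} puts the agents on distinct nodes, and the remaining nodes are {\bf free}. In one step every agent stays or moves along an edge, so that the result is a placement and no two agents use the same edge. A {\bf schedule} is a sequence of steps. A schedule remains valid if it is run backwards, or if agents are deleted.

\begin{defn}[\cite{PV}]
A {\bf feasible agency} with $k$ agents and {\bf time horizon} $T$ is a schedule of $T$ steps in which each of the $k$ agents visits every node and ends where it started. Its {\bf strength} is $\alpha=\max\{n/k,T/n\}$.
\end{defn}

Every feasible agency has $k\le n\le T$. Our main result is the following.

\begin{thm}\label{main}
There are polynomial time algorithms for the following tasks in a connected graph $G$.
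\begin{itemize}
\item[a)] Given $k$ and $T$, either report correctly that there is no feasible agency with $k$ agents and time horizon $T$, or find a feasible agency with $\Omega(k)$ agents and time horizon $O((T+k\log n)\log n)$.
\item[b)] Find a feasible agency whose strength is $O(\log n)$ times the minimum.
\end{itemize}
\end{thm}

A {\bf chain} in a connected graph $H$ on $V$ is a sequence
$$\emptyset\ne U_0\subsetneq U_1\subsetneq\dots\subsetneq U_L\ne V$$
such that exactly one edge $f_i$ of $H$ leaves $U_i$. Its {\bf layers} are $V_0=U_0$, $V_i=U_i-U_{i-1}$ for $1\le i\le L$, and $V_{L+1}=V-U_L$. The edge $f_i$ is a bridge from $V_i$ to $V_{i+1}$. The {\bf length} of the chain is $L$, and its {\bf excess} is $s=\sum_{i=1}^L(|V_i|-1)$. The excess measures the room for passing.

\begin{defn}
Let $\lambda\ge2$ and $k>0$ be real numbers. A chain is a {\bf $(\lambda,k)$-alley} if for some real $b\le k$ we have $|U_0|\le b$, $s\le b/\lambda$, and
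$$\text{(i) } L\ge\lambda b\qquad\text{or}\qquad\text{(ii) } |V-U_L|\le b.$$
A {\bf $(\lambda,k)$-skeleton} of $G$ is a connected spanning subgraph with maximum degree at most $\lambda$ that has no $(\lambda,k)$-alley.
\end{defn}

The parameter $\lambda$ plays the role of $T/k$. A skeleton remains a skeleton if $\lambda$ is increased or $k$ is decreased.

\section{Alleys}

\begin{thm}\label{lower}
Given $G,k,T$, in polynomial time we can either report correctly that there is no feasible agency with $k$ agents and time horizon $T$, or find a $(\lambda,k/20)$-skeleton of $G$ with $\lambda=O(T/k+\log n)$.
\end{thm}

Consider a chain in a connected spanning subgraph of $G$. A {\bf jump} is a move between two different layers along an edge of $G$ other than $f_0,\dots,f_L$.

\begin{claim}\label{jumps}
Suppose that the chain is a $(\lambda,k/10)$-alley. Then every feasible agency in $G$ with $k$ agents and time horizon $T\le\lambda k/200$ makes at least $k/40$ jumps.
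\end{claim}

\head{Proof of Claim \ref{jumps}}
Since $T\ge k$, we have $\lambda\ge200$. At a given time let $p(a)$ be the index of the layer of agent $a$, and let $\rho(a)$ be the number of agents in layers of smaller index. Let $\varphi(a)$ be the point of $[2b,3b]$ nearest to $\rho(a)+3p(a)/\lambda$. Call $a$ {\em low} if $\varphi(a)<3b$.

Each of $V_0,\dots,V_L$ has at most $2b$ nodes. An agent with $p(a)\ge L$ is not low: in case (i) we have $3p(a)/\lambda\ge3b$, and in case (ii) we have $\rho(a)\ge k-3b\ge3b$. By looking at the last layer that contains a low agent, we see that at most $5b$ agents are low at any time. Thus at least $k/2$ agents start with $\varphi=3b$. Each of them has $\varphi=2b$ when it visits $U_0$. The total variation of $\varphi$, summed over the agents, is therefore at least $kb/2$.

Consider a step with $J$ jumps. The jumping agents contribute at most $bJ$. A non-jumping agent that is in $V_0$ before or after the step has $\varphi=2b$ at both times. So every other contributing agent $a$ is low at one of the two times, and has $1\le p(a)\le L$ at both. There are at most $10b$ such agents. Each contributes at most $3/\lambda+J$, plus the number of non-jumping agents $a'$ for which the truth of $p(a')<p(a)$ changes.

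Such agents $a,a'$ cannot swap along an edge $f_i$. Hence they share a layer $V_i$, with $1\le i\le L$, at exactly one of the two times, and one of them traverses $f_{i-1}$ or $f_i$. For each $i$ at most two agents traverse these edges, and each of them has at most $|V_i|-1$ companions in $V_i$. This gives at most $4s$ ordered pairs $(a,a')$. The step thus contributes at most $34b/\lambda+11bJ$. If $J^*$ is the total number of jumps, we obtain
$$kb/2\le 34bT/\lambda+11bJ^*,$$
and so $J^*\ge k/40$. \qed

\medskip

We need the following rounding theorem, in which $\delta(U)$ is the set of edges leaving $U$.

\begin{thm}[Lau, Naor, Salavatipour, Singh \cite{LNSS}]\label{lnss}
Let nonnegative integers $r_{uv}$ and $B$ be given. Suppose that some $y\in[0,1]^E$ satisfies $y(\delta(v))\le B$ for all $v$, and $y(\delta(U))\ge r_{uv}$ whenever $U$ separates $u$ from $v$. Then in polynomial time we can find a subgraph of maximum degree at most $2B+3$ with $r_{uv}$ edge-disjoint $u$--$v$ paths for all $u,v$.
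\end{thm}

\head{Proof of Theorem \ref{lower}}
We assume that the agency exists and describe a construction that does not need to know it. If $k\le n\le T$ is false, or if a step of the construction fails, we report that there is no agency.

Put $\tau=\lceil T/k\rceil$, and let $x_e$ be the number of traversals of $e$ divided by $k$. Then $x(\delta(v))\le2\tau$ for every node, and every cut has $x$-weight at least 2. Theorem \ref{lnss}, with all requirements 1 and $y=\min\{1,x\}$, gives a spanning tree $F$ of maximum degree at most $4\tau+3$. An edge outside $F$ {\em covers} the edges of the $F$-path between its ends.

Root $F$ at a node whose removal leaves components of at most $n/2$ nodes. At every non-leaf $v$, pair the two edges that lead to the two largest components of $F-v$. Unless $v$ is the root, one of them leads to the parent. The pairs link the edges of $F$ into paths, which we call {\em strands}. At most one strand, the {\em central} one, passes through the root, and all others run downwards. The {\em region} of the central strand is $V$. The region of any other strand is the subtree below its highest edge. Nested regions at least halve in size, so a node lies in at most $1+\log n$ regions.

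For each strand $S$, consider the edges of $E-F$ with both ends in its region. Choose a minimal subset of them that covers the same edges of $S$. At most two chosen edges meet a given node $u$, because the intervals that they cover on $S$ all end at the node of $S$ nearest to $u$. Let $H_0$ consist of $F$ and all chosen edges. Its maximum degree is $O(\tau+\log n)$, and it has the following property.
\begin{itemize}
\item[$(*)$] If an edge $e\in E-F$ covers a bridge $f$ of $H_0$, then the strand of $f$ is not central, and $e$ covers all edges of that strand above $f$.
\end{itemize}
Indeed, $e$ must have an end outside the region of that strand.

Call a $(200\tau,k/10)$-alley of $H_0$ {\em straight} if all its edges $f_i$ lie on one strand. By Claim \ref{jumps} and $(*)$, this strand is not central. Call the highest $f_i$ {\em critical}. Every jump uses an edge that covers it, so the edges covering a critical edge have $x$-weight at least $1/40$. The critical edges can be listed in polynomial time, since we may assume that an alley uses all bridges between $f_0$ and $f_L$.

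Require two edge-disjoint paths between the ends of every critical edge. Let $y=1$ on $F$, and $y=\min\{1,40x\}$ elsewhere. A cut that contains a critical edge either contains another edge of $F$, or contains all edges covering the critical edge. So $y$ is feasible with $B=84\tau+3$. Add the subgraph given by Theorem \ref{lnss} to $H_0$. The resulting graph $H$ has maximum degree $O(\tau+\log n)$, and no critical edge is a bridge of $H$.

It remains to show that $H$ has no $(800\tau,k/20)$-alley. Such an alley would also be an alley of $H_0$. It has $L>2s$; in case (ii) this follows from $L\ge n-2b-s$. Suppose that the $F$-path from $f_0$ to $f_L$ changes strands at $v\in V_i$. Then one of the two largest components of $F-v$ avoids the path, so it lies in $V_i-v$ and has at most $s$ nodes. Consequently one of the two components that meet the path has at most $s$ nodes. They contain $U_{i-1}$ and $V-U_i$, respectively, so $i\le s$ or $i\ge L+1-s$.

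Hence $f_s,\dots,f_{L-s}$ lie on one strand, and $U_s,\dots,U_{L-s}$ is a straight alley with $2b$ in place of $b$. Its critical edge is a bridge of $H$, a contradiction. \qed

\section{Graphs without alleys}

\begin{thm}\label{upper}
Given a $(\lambda,k)$-skeleton $H$ of $G$ with $k\le n$, we can find in polynomial time a feasible agency with $\Omega(k)$ agents and time horizon $O((n+\lambda k)\log n)$.
\end{thm}

We use $k'=\lceil k/C\rceil$ agents, where $C$ is a large constant. For $k'=1$ a tour of a spanning tree will do, so assume $2\le k'\le2k/C$. We may increase $\lambda$, and the hypothesis is the same for all $\lambda>n$. So assume also that $\lambda$ is an integer with $n/k\le\lambda\le n+1$.

The plan is to cut a search tree into paths that act as conveyor belts. The agents ride down a belt and visit everything attached to it. To get back up, they must pass the agents behind them. They do this in blocks, near the two ends of the belt, and the absence of alleys provides the room. We begin with the tools.

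\head{Basic moves}
Agents on a path can {\em slide} to any placement with the same order, all walking straight to their targets. The time needed is the largest distance walked.

Yu and LaValle \cite{YL} show that in a connected graph with $N$ nodes, $q$ agents can be moved onto any disjoint set of $q$ nodes, in some order, within $q+N-1$ steps. Their schedule is found in polynomial time. If $3q\le N$, disjointness is not needed for an $O(N)$ bound, since we can go through a third set. We call this {\em unlabeled routing}.

A {\bf siding} at a node $v$ is a connected set of nodes that avoids $v$ and has a fixed entrance adjacent to $v$. Its {\bf capacity} is the number of its free nodes.

\begin{claim}\label{siding}
Disjoint sidings at $v$ of total capacity $c$ can simulate, step for step, an initially empty infinite path attached at $v$ that never holds more than $c$ agents. Whenever this path is empty, the original occupants of the sidings are at their original nodes.
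\end{claim}

\head{Proof of Claim \ref{siding}}
When an agent steps from $v$ onto the path, let it enter a siding that has a free node. In the same step, advance all agents on a shortest path inside the siding from the entrance to a free node. When an agent steps back to $v$, reverse the latest such move that has not yet been reversed. This releases the right agent, since agents leave a path in the opposite order to that in which they entered. \qed

\begin{claim}\label{color}
Consider a family of subtrees of a rooted tree, with every edge in at most $c$ of them. Suppose that each subtree shares at most three of the edges at its top node with other subtrees. Then the family can be colored with $4c+1$ colors so that subtrees of the same color meet only in a common top node.
\end{claim}

\head{Proof of Claim \ref{color}}
Color greedily, in order of increasing depth of the top node. An earlier subtree that conflicts with the current one contains either the edge above its top node, or one of its at most three shared edges at that node. \qed

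\begin{claim}\label{balls}
Let $B_i$ be the set of nodes within distance $i$ of a nonempty set $W$ in a connected graph. Suppose that the sets $B_i-B_{i-1}$, $1\le i\le p$, are nonempty and have at most $p+s$ nodes in total, where $p\ge2s+2$. Then some of $B_1,\dots,B_{p-1}$ form a chain of length at least $p-2s-2$ and excess at most $3s$, with $|U_0|\le|W|+3s+1$ and $|B_p-U_L|\le3s+1$.
\end{claim}

\head{Proof of Claim \ref{balls}}
Keep $B_i$ if both $B_i-B_{i-1}$ and $B_{i+1}-B_i$ are single nodes. Exactly one edge leaves such a set. At most $2s$ of the indices $1,\dots,p-1$ are discarded, and the bounds follow. \qed

\head{Yards}
Suppose that the agents on a path are colored red and blue. A {\bf shuffle} is a change to another placement on the path that keeps the order of the red agents and the order of the blue agents.

\begin{defn}
An {\bf $(m,\omega)$-yard} is a path $Q$ with sidings at its nodes, disjoint from $Q$ and from each other. At each end of $Q$ there is a group of {\bf end sidings} of total capacity at least $m$. The remaining sidings have total capacity at least $m/\omega$.
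\end{defn}

By Claim \ref{siding}, the two groups of end sidings extend $Q$ to a two-way infinite {\em line} for up to $m$ agents.

\begin{claim}\label{yard}
Let $m,\omega$ be positive integers. Consider at most $m$ agents on the line of an $(m,\omega)$-yard, of which $q\ge1$ are blue. Any shuffle between two placements within distance $m$ of $Q$ can be performed in $O(|Q|+m+\omega q)$ steps.
\end{claim}

\head{Proof of Claim \ref{yard}}
It suffices to bring all blue agents to the right of all red ones, keeping both orders. We can do this from both placements, slide between the results, and reverse the second schedule.

We use $s=\lceil m/\omega\rceil$ units of capacity of the sidings that are not end sidings. Put $\beta=42\omega$. Going from left to right, give each unit the first $\beta$ unassigned nodes of the line at or to the right of its siding. Each maximal interval of assigned nodes has $\beta\sigma$ nodes for some $\sigma$, and its $\sigma$ units are attached inside it. Enlarge each interval about its center by the factor 21.

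A minimal subfamily with the same union splits into two families of disjoint intervals, and one of these covers at least half of the union. Call its members {\em stations}, and let $\sigma_1,\sigma_2,\dots$ be their values of $\sigma$, from left to right. Then $s/42\le\sum\sigma_i\le s$, so $\sum\beta\sigma_i\ge m$. Station $i$ consists of 21 blocks of $\beta\sigma_i$ nodes. The first eight are its entrance, the next five its work area, and the last eight its exit.

Suppose that the work area holds at most $2\beta\sigma_i$ agents. Then any $\sigma_i$ or fewer of them can be extracted to the right, in their order, in $O(\beta\sigma_i)$ steps. First move all agents to the right of the middle block. Then run them to its left, letting the chosen agents step into the sidings, with the rightmost agents taking the rightmost sidings. Finally release the chosen agents to the right one by one, the rightmost first.

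Now slide the agents so that work area $i$ gets at most $\beta\sigma_i$ of them. In all stations at once, extract the blue agents, $\sigma_i$ at a time and the rightmost first, and queue them at the right end of the exit. This takes $O(|Q|+m+\omega q)$ steps.

Number the blue agents $1,\dots,q$ from the right. Choose $\Delta=O(\beta)$ so that, in every station $i$, up to $\sigma_i$ blue agents can cross the entrance, be extracted past the red agents, and cross the exit within $\sigma_i\Delta$ steps. Put $t_1=0$ and $t_{i+1}=t_i+2\sigma_i\Delta+g_i$, where $g_i$ is the distance between stations $i$ and $i+1$. Blue agent $j$ leaves station $i$, if that is its own station or a later one, at time $t_i+(j+2\sigma_i)\Delta$. It then runs at full speed and reaches station $i+1$ at time $t_{i+1}+j\Delta$.

Station $i$ treats the arriving agents in groups. Those with $(u-1)\sigma_i<j\le u\sigma_i$ have arrived by time $t_i+u\sigma_i\Delta$. They are moved to the exit during the next $\sigma_i\Delta$ steps, which is before the first of them is due to leave. Waiting agents close up to the right. There are never more than $(\beta+3)\sigma_i$ blue agents in the station, so the queues fit. The last blue agent leaves the last station after $O(|Q|+m+\omega q)$ steps. \qed

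\head{Belts}
Let $Z$ be a cycle or a single node of $H$. Let $R$ be a union of components of $H-Z$ with $|V-R|\ge n/8$, each assigned to one of its neighbors in $Z$. The set $R$ will store idle agents while the others visit $H-R$. We use two layouts.
\begin{itemize}
\item In the {\bf open layout}, all components of $R$ are assigned to one node $r$. Let $H^+$ be $H-R$ with a one-way infinite path attached at $r$. Take a depth-first search tree of $H-R$ rooted at $r$, and regard the nodes of the infinite path as the ancestors of $r$.
\item In the {\bf closed layout}, $Z$ is a cycle, called the {\bf ring}. Either $|Z|\ge n/8$, or else $R$ has at least $n/10$ free nodes and fewer than $n/100$ nodes of $R$ are assigned to any one node. Let $H^+=H-R$. In each component of $H^+-Z$ take a depth-first search tree whose root is attached to the ring by an edge.
\end{itemize}
In both layouts, an edge of $H^+$ that leaves the subtree of a node goes to an ancestor of that node or to the ring.

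Put $\mu=10^9\lambda$. The {\em height} of a node outside the ring is the number of nodes on a longest downward path from it. Join each such node, unless it is a leaf, to one child of largest height. The resulting paths with at least $16\mu$ nodes are the {\bf belts}. The other paths form {\bf bushes}, which are subtrees of height less than $16\mu$. Every bush and every finite belt hangs from a belt or from the ring. The open layout has one infinite belt.

Cut each belt, from the bottom, into {\bf cells} of $\mu$ nodes. The top cell of a finite belt also takes the remainder. Cut the ring into $z$ cells, each with at least $\min\{|Z|,100\}$ and at most $\mu$ nodes. In the open layout put $z=0$. A placement in $H^+$ is {\bf tidy} if
\begin{itemize}
\item each cell of a belt holds at most 20 agents, all in its middle third;
\item each cell of the ring holds at most one agent;
\item agents in bushes stand on leaves, and if the bushes hanging from a cell have $w$ nodes in total, then they hold at most $w/\mu$ agents.
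\end{itemize}

\begin{claim}\label{shuffle}
Let $\ell=h\mu\le32n$ for a positive integer $h$, and call a belt {\em big} if it has at least $5\ell$ nodes. From a tidy placement, each of the following takes $O(\ell)$ steps:
\begin{itemize}
\item[a)] on every big belt, a prescribed shuffle on its lowest $\ell$ nodes;
\item[b)] on every finite big belt, a prescribed shuffle on its highest $100\ell$ nodes, or on the whole belt if it is shorter.
\end{itemize}
All other agents end where they started. The schedule runs in $H^+$ in the open layout, and in $H$ in the closed layout.
\end{claim}

\head{Proof of Claim \ref{shuffle}}
Put $m=4000h$, so that
\begin{equation}\label{small}
\lambda m\le\ell/1000\qquad\text{and}\qquad\lambda m\le n/1000.
\end{equation}
The highest $100\ell$ nodes of a belt hold at most $m$ agents. A downward path of at most $5\ell$ nodes holds at most $m/2$ agents, because it enters every cell but its first at the top, and the upper third of a cell is free.

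We shall bring the agents to a yard, change their order there while keeping the same nodes occupied, undo the preparatory moves, and slide to the targets. Any further agents picked up on the way stand before or after those to be shuffled, and we color them red.

For a big belt $P$, let $D(y)$ be the subtree of the node of height $y$ on $P$. The sets $D(5\ell)$ are pairwise disjoint, and each meets only its own big belt. Write $D=D(4\ell)$, and let $o$ be its top node. Call $P$ {\em leaky} if an edge of $H^+$ joins $D(2\ell)$ to a node outside $D$.

\medskip

{\em Part a) for belts that are not leaky.} We work inside $D(5\ell)$, so all these belts can be treated at once. The $\ell$ nodes of $P$ above $o$ form an end siding of capacity at least $2m$. Move the at most $m/2$ agents of $P\cap D$ into it. If $w=|D-P|$, then by tidiness at most $20w/\mu\le w/(10\lambda)$ agents remain in $D$.

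Let $v$ be a lowest node of $D(\ell)$ whose subtree $W$ has more than $2m$ free nodes. Some of the subtrees of its children have total capacity between $2m$ and $4m$; take them as end sidings. Let $Q$ be the tree path from $v$ to $o$. All remaining nodes of $D$ lie in sidings of $Q$. If their capacity is at least $m$, we have an $(m,1)$-yard, and Claim \ref{yard} applies.

Otherwise $4\ell+w=|D|\le4\ell+5m+w/(10\lambda)$. Hence $w\le10m$, at most $m/\lambda$ agents are in $D$, and $|W|\le7m$. Take a shortest path from $W$ to $o$ in $H^+[D]$, and let $Q'$ be its part outside $W$. Let $s=|D-W-Q'|$. Since $D-W$ is connected, these $s$ nodes lie in sidings of $Q'$. If $s\ge3m/\lambda$, then with $W$ as an end siding we have a $(2m,\lambda)$-yard, and the shuffle takes $O(\ell+\lambda m)=O(\ell)$ steps.

Suppose that $s<3m/\lambda$. We find an alley in $H$. In $H^+[D]$, the distance from $W$ to $o$ is $|D|-|W|-s$, and every node outside $D(2\ell)$ is within distance $|D|-|D(2\ell)|$ of $o$. Such a node therefore has distance at least $2\ell-|W|-s>\ell$ from $W$. Since $P$ is not leaky, the balls of radius at most $\ell$ around $W$ are the same in $H^+[D]$ and in $H^+$. Apply Claim \ref{balls} with $p=30\lambda m$. We obtain a chain of $H^+$ with $|U_0|\le b$, excess at most $b/\lambda$ and length at least $\lambda b$, where $b=20m$. By (\ref{small}), $b\le n/\lambda\le k$, and every $U_i$ has fewer than $n/8$ nodes.

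This is also a chain of $H$, because the sets $U_i$ lie in $V-R-Z$. That is clear in the closed layout. In the open layout $U_i$ is connected and meets $H-R$. If it contained $r$, it would be left both by an edge of the infinite path and by an edge of $H-R$. If it met $Z$ without containing $r$, it would be left by two edges of $Z$. Thus $H$ has a $(\lambda,k)$-alley, a contradiction.

\medskip

{\em Part b), and part a) for leaky belts.} We define {\em terminals}. Each has a {\em foot}, which is a node, and a {\em leg}, which is a path of $5m$ nodes attached to the foot.
\begin{itemize}
\item Every finite big belt has a top terminal. Its foot is the node from which the belt hangs, and its leg consists of the highest $5m$ nodes of the belt.
\item Every leaky belt has a further terminal. Choose an edge $uv$ with $u\in D(2\ell)$ and $v\notin D$. The foot is $v$, and the leg runs up the tree from $u$. It lies in $D(3\ell)$.
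\end{itemize}
The legs are disjoint. Every foot lies on the ring, or on a big belt at height more than $4\ell$.

For b), slide the agents to be shuffled onto the first $m$ nodes of the top leg. For a), first slide the agents of $P\cap D$ above height $2\ell$, within $D$. Then slide all agents on the tree path from $o$ to $u$ onto the first $m$ nodes of the leg at $u$. This takes $O(\ell)$ steps.

Order the terminals by their feet, downwards on each belt and cyclically on the ring, breaking ties arbitrarily. For now assume that the ring, if there is one, has more than $10m$ nodes. The {\em forward route} of a terminal runs from its foot to the foot of the next terminal, and then along the leg of that terminal. If there is no next terminal, it runs down the belt. The {\em backward route} uses the previous terminal in the same way. If there is none, it runs up the belt and, when the belt is finite, continues with the forward route of the top terminal of the belt.

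The first $5m$ nodes after the foot on each route form an {\em arm}. The leg and the two arms of a terminal are disjoint, and together with the foot they form its {\em tripod}. An arm consists of at most three pieces of belts, legs or the ring, and each piece holds at most $m$ agents. So each arm has capacity at least $2m$. For a terminal with agents to shuffle, the foot and the first $m$ nodes of the leg are now the path of an $(m+1,1)$-yard. Its end sidings are the rest of the leg and one arm, and the other arm is the remaining siding. The shuffle takes $O(m)$ steps inside the tripod.

Consider the ring, the big belts without their sets $D(3\ell)$, and the legs of leaky belts attached by their edges $uv$. This graph contains all tripods, and it is a tree once an edge of the ring is deleted. Each edge lies in at most seven tripods. Indeed, a forward route is used at most twice, which gives at most three uses of an edge along a belt or the ring, and at most four as part of a leg.

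Treat the tripods that contain the deleted edge one at a time, and color the others by Claim \ref{color}. Within a color, the at most $\lambda$ tripods with the same top node work one after another, and tripods with different top nodes work in parallel. The total time is $O(\lambda m)=O(\ell)$.

Finally suppose that the ring has at most $10m$ nodes. By (\ref{small}), the second alternative of the closed layout holds. Delete an edge of the ring and order its terminals linearly. The above argument works for all but at most three terminals, which may lack an arm. They are the first and the last on the ring, and the first on the belt whose top terminal is the last on the ring. We treat them one at a time.

Such a terminal has its foot within distance $5m$ of the ring. Let $Q$ run through the first $m$ nodes of its leg to the foot, up to the ring, and then along the ring until the components of $R$ assigned to $Q$ have capacity at least $3m$. Their capacity is then less than $3m+n/100$. The rest of the ring, together with the rest of $R$, is thus an end siding of capacity at least $3m$. The rest of the leg is the other end siding. At most $3m$ agents stand on $Q$, so Claim \ref{yard} applies to this $(3m,1)$-yard and takes $O(m)$ steps. \qed

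\medskip

We now set the belts in motion.

\begin{claim}\label{conveyor}
Each layout has an integer $q\ge1$ with $q=\Omega(n/\mu)$ and the following property. If at most $\min\{q,k'\}$ agents stand in $H-R$, then in $O((n+z\mu)\log n)$ steps each of them can visit all nodes of $H-R$. In the open layout $q=\max\{1,\lfloor n/\mu\rfloor\}$, and the schedule runs in $H^+$. In the closed layout $q\ge\lfloor z/2\rfloor$, the schedule runs in $H$, and the agents in $R$ end where they started.
\end{claim}

\head{Proof of Claim \ref{conveyor}}
In the open layout we may assume $n\ge\mu$, since otherwise a single agent tours a spanning tree.

\medskip

{\em The itinerary.} The {\em tree of a cell} consists of the cell, the bushes hanging from it, and the top nodes of the belts hanging from it. These top nodes are called {\em gates}. Root this tree at a middle node of the cell, and take a closed walk from the root that uses every edge twice. Mark every gate. Also mark a leaf of a bush if the walk has discovered at least $\mu$ bush nodes since the previous marked bush leaf, or since the start. Then at most one bush leaf is marked per $\mu$ bush nodes. The marks cut the walk into {\em trips}, and each trip has length $O(\mu)$ because bushes have height less than $16\mu$.

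We define lists of {\em states} recursively. The list of a cell $c$ begins with a state $\langle c\rangle$. It continues along the walk, with one state for each marked bush leaf, and with the whole list of the corresponding belt for each gate. For a belt $P$ with cells $1,\dots,N$, numbered from the bottom, we take the lists of the cells $N,N-1,\dots,1$, followed by {\em return states} $\langle P,2\rangle,\dots,\langle P,N\rangle$. For the infinite belt, $N=\infty$. The itinerary is the list of the infinite belt, or the cyclic sequence of the lists of the ring cells.

In every {\em round}, each agent advances by one state. No two agents are in equal or consecutive states, and the placement between rounds is tidy. An agent in the state of a leaf stands on that leaf. An agent in state $\langle c\rangle$ stands in $c$, above all other agents there. An agent in state $\langle P,\nu\rangle$ stands on $P$, in cell $\nu$ or somewhat below it. We shall ensure that it is never in cell 1 between rounds, and that it is in cell $N$ when $\nu=N$.

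In the closed layout the number $M$ of states satisfies $z\le M\le z+3n/\mu$. Also $M=\Omega(n/\mu)$, since the trips cover $H-R$. Put $q=\max\{1,\lfloor M/2\rfloor\}$, start the agents in every second state, and run $M$ rounds. In the open layout, start them in every second cell among the lowest $2q$ cells contained in the infinite path. Within $7n/\mu$ rounds all of them reach the return states of the infinite belt. In both cases each agent makes all trips that meet $H-R$. The starting placement, with each state $\langle P,\nu\rangle$ in cell $\nu$, is reached by unlabeled routing in $O(n)$ steps.

A round has three stages.

\medskip

{\em Stage 1: trips.} Every agent makes its next trip, except those in states $\langle P,\nu\rangle$ with $\nu<N$. An agent in state $\langle P,N\rangle$ starts from the gate of $P$. An agent that reaches a gate moves on into the top cell of that belt. A marked bush leaf at which a trip ends is free, since consecutive states are not both occupied.

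Color the cells with three colors so that cells joined by an edge of the search trees or of the ring get different colors. Treat one color at a time. In each cell, we first perform the first trip of its walk, then the trips between two marks, and then the last trip if it differs from the first. Every edge is in at most two trips, and the edges that a trip shares with others form a path. So Claim \ref{color} splits the trips between marks into $O(1)$ classes. Within a class, agents compete only for a common top node. They wait just before it and cross it in turn. The walk passes that node at most $\lambda$ times, so a class takes $O(\mu+\lambda)$ steps.

While trips run in a cell, its other agents wait in the upper third of the cell below. Cell 1 and the ring cells have no other agents. Between classes we restore a tidy placement. At these moments the agents in all top cells can be put in any order in $O(\mu)$ steps, by $O(1)$ applications of Claim \ref{shuffle} b) with $h=1$. We use this to put on top whichever agent is about to start a trip from the top cell or from its gate. The whole stage takes $O(\mu)$ steps.

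\medskip

{\em Stage 2: shift.} All agents on the ring advance by one cell, and all agents on the belts slide down by one cell, with two exceptions. An agent in cell 1 stays there; its new state is $\langle P,2\rangle$. An agent that has just entered a belt is first put on top, and stays in the top cell. This takes $O(\mu)$ steps.

\medskip

{\em Stage 3: resets.} The shift carries the returning agents in the wrong direction, and we correct this lazily. Put $d(\nu)=\min\{\nu,N+1-\nu\}$. The {\em level} of the state $\langle P,\nu\rangle$ is
$$j=\max\{0,\lfloor\log d(\nu)\rfloor-4\}.$$
Thus $d(\nu)<32\cdot2^j$, and $d(\nu)\ge16\cdot2^j$ if $j\ge1$. In round $t$, an agent whose new state is $\langle P,\nu\rangle$ is {\em reset}, that is, moved to cell $\nu$, if $2^j$ divides $t$. The start counts as a reset in round 0.

Consider an agent of level $j$. During the preceding $2^{j+1}$ rounds, as long as it was returning, its level was between $j-1$ and $j+1$. So either it has just begun to return, or it was reset in one of those rounds. It falls behind by two cells per round, so it is at most $4\cdot2^j$ cells below cell $\nu$. Agents of level 0 are reset in every round. This gives the promised properties of cells 1 and $N$.

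Next we bound the number of agents in a cell $i$. At most five returning agents there have level 0. If one has level $j\ge1$, then $12\cdot2^j\le d(i)<36\cdot2^j$, which leaves at most two values of $j$. Its last reset was in a round in $[t-2^{j+1},t]$ that is divisible by $2^{j-1}$. There are at most five such rounds, and the round together with $i$ determines $\nu$. Hence a cell holds at most 15 returning agents and at most two others, also when only some of the resets have been done. So the placements can be kept tidy.

We perform the resets level by level. By the same argument, the agents of level $j$ on a belt fall into $O(1)$ classes according to the number of cells they must rise. Resetting one class is a shuffle in which that class is blue. If $N\ge160\cdot2^j$, we use Claim \ref{shuffle} a) with $h=32\cdot2^j$ for the agents with $\nu<32\cdot2^j$. For all other agents we use part b) with $h=2\cdot2^j$. Their belts are big because $N\ge16\cdot2^j$, and their moves lie within the highest $200\cdot2^j\mu$ nodes. The condition $h\mu\le32n$ holds, since $\mu\le n$ when there is a belt, and $d(\nu)\le8n/\mu$ in all states that occur.

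Level $j$ costs $O(2^j\mu)$ steps once in $2^j$ rounds, and there are $O(\log n)$ levels. A round therefore takes $O(\mu\log n)$ steps on average, and there are $O(z+n/\mu)$ rounds. \qed

\head{Proof of Theorem \ref{upper}}
We first find a cycle or a single node $Z$ such that every component of $H-Z$ has at most $n/2$ nodes. Its existence is due to Kao \cite{Kao}, and we recall the argument. In a depth-first search tree, the path from the root to the lowest node whose subtree has more than $n/2$ nodes has this property. Shorten the path at its ends as long as the property holds. If at least two nodes remain, then dropping either end from the path creates a component of more than $n/2$ nodes. These two components intersect, so the ends are joined through nodes off the path. This closes the path into a cycle.

\medskip

Case 1: we have a cycle $Z$ with at least $n/8$ nodes. Here the sizes of the components play no role. Use the closed layout with $R=\emptyset$ and $z=\max\{2k',\lceil|Z|/\mu\rceil\}$ nearly equal cells. They are long enough if $C$ is large. By Claim \ref{conveyor}, all $k'$ agents visit all nodes in $O((n+\lambda k)\log n)$ steps.

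\medskip

Otherwise, split the components of $H-Z$ into two groups with at least $n/8$ nodes each. For each group in turn, let $R$ be its union. It suffices to make every agent visit all of $H-R$, and we can pass between the two phases by unlabeled routing. Assign each component of $R$ to a neighbor in $Z$.

\medskip

Case 2: every node of $Z$ is assigned fewer than $n/100$ nodes. Then $Z$ is a cycle, and we use the closed layout with $z=\lceil|Z|/\mu\rceil$ nearly equal cells. Choose disjoint unions $S,S'$ of components of $R$, with at least $k'$ nodes each. Start with all agents in $S$. By unlabeled routing in the subgraph induced by $(V-R)\cup S$, bring $q$ agents, or all that remain, to $H-R$, leaving the others in $S$. Apply Claim \ref{conveyor}. Then store these agents in $S'$ by unlabeled routing in $(V-R)\cup S'$, and repeat. There are $O(1+k'\mu/n)$ batches, and each takes $O(n\log n)$ steps.

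\medskip

Case 3: some node $r$ is assigned at least $n/100$ nodes. Shrink $R$ to the components assigned to $r$, and use the open layout. We claim that the empty graph $H$ contains a $(k',\lambda)$-yard with one group of end sidings in $R$ and the other in $V-R$, unless Case 1 applies.

Take spanning trees of $H[R\cup\{r\}]$ and of $H-R$, both rooted at $r$. In each, take a lowest node whose subtree has more than $k'$ nodes. Choose subtrees of its children with between $k'$ and $2k'$ nodes in total as end sidings. Let $Q$ be the tree path between the two nodes. If at least $k'$ nodes remain outside $Q$ and the end sidings, we have the yard.

Otherwise $|Q|\ge n-5k'$, neither end of $Q$ is $r$, and the subtrees $W\subseteq R$ and $W'\subseteq V-R$ of its ends have at most $3k'$ nodes each. An edge between $W$ and $W'$ would give a cycle through $Q$, and we could use Case 1. So assume that there is none. Let $Q'$ be the interior of a shortest $W$--$W'$ path, and let $s=|V-W-W'-Q'|$. Since $V-W-W'$ is connected, these $s$ nodes lie in sidings of $Q'$. If $s<k'/\lambda$, then Claim \ref{balls} with $p=|Q'|$ gives an alley of type (ii) with $b=10k'\le k$. Hence $s\ge k'/\lambda$, and $Q'$ with the end sidings $W,W'$ is the required yard.

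Put all agents on the line of this yard, and split them into $O(1+k'\mu/n)$ batches of at most $q$ agents. To serve a batch, color it blue and bring it to the appropriate end of the order by Claim \ref{yard}, in $O(n+\lambda q)=O(n)$ steps. Move it into the end sidings in $V-R$, and all other agents into the end sidings in $R$. Now apply Claim \ref{conveyor}, simulating the infinite path by the components of $R$. They have at least $n/100-k'\ge k'$ free nodes. Then undo all moves made for this batch. Again each batch takes $O(n\log n)$ steps.

\medskip

In all cases, every agent has visited every node after $O((n+\lambda k)\log n)$ steps. We then run the whole schedule backwards to obtain a feasible agency. All the constructions take polynomial time, since $\lambda\le n+1$. \qed

\section{Trees}

A tree is its own only connected spanning subgraph, and the additive term $\log n$ of Theorem \ref{lower} disappears.

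\begin{cor}\label{trees}
Let $G$ be a tree and $k\le n$. If there is a feasible agency with $k$ agents and time horizon $T$, then $G$ is a $(200T/k,k/10)$-skeleton. If $G$ is a $(\lambda,k)$-skeleton, then there is a feasible agency with $\Omega(k)$ agents and time horizon $O((n+\lambda k)\log n)$.
\end{cor}

\head{Proof of Corollary \ref{trees}}
Every agent enters a node $v$ at least $\deg v$ times, so $\deg v\le T/k$. A tree allows no jumps, so Claim \ref{jumps} excludes the alleys. The second statement is Theorem \ref{upper}. \qed

\medskip

The factor $\log n$ here and in Theorem \ref{upper} cannot be replaced by a constant.

\begin{thm}\label{gap}
There are arbitrarily large trees of maximum degree 3 without a $(10,n/10)$-alley in which every feasible agency satisfies
$$T/k=\Omega\left(\sqrt{\log n/\log\log n}\right).$$
\end{thm}

Long corridors force the traffic to oscillate, and we show that oscillations at different time scales add up in mean square. The use of the parallelogram law follows the distortion bound for diamond graphs \cite{NR}.

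\head{Proof of Theorem \ref{gap}}
Fix an integer $m\ge2$, and put $L_j=m^{2j}$ and $h_j=m^{2j-1}$. A {\em comb} of length $L$ is a path of $L$ nodes, with leaves attached so that these $L$ nodes have degree 3 in the final tree. A {\em branch of order $j$} is a corridor of $L_j$ nodes of degree 2, followed by a comb of length $L_j$. Take a path with nodes $1,\dots,2^m-1$, and extend it at both ends by combs of length $L_m$. If $i$ is an odd multiple of $2^{j-1}$, attach a branch of order $j$ to node $i$. Then $n=\Theta(m^{2m})$, so $m=\Theta(\log n/\log\log n)$.

Suppose that there is a $(10,n/10)$-alley, and consider the path from $f_0$ to $f_L$. At most $s$ of its inner nodes have degree 3, and it meets at most two corridors. If it has an inner node in a corridor of order $j$, then at least $L_j$ nodes of degree 3 lie on the side of that node which contains $U_0$. Each of them is in $U_0$, or an inner node of the path, or one of the at most $s$ nodes of $U_L-U_0$ off the path. So $L_j\le b+2s\le2b$, and $L\le s+4b\le5b$. This excludes (i). In case (ii) it gives $n\le2b+L+s\le8b$, which is also impossible.

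Now take a feasible agency and repeat it periodically. For a $T$-periodic function $X$ on the integers, define a seminorm by
$$\|X\|_h^2=\frac1T\sum_{t=0}^{T-1}\left(\frac{X(t+h)-X(t)}{h}\right)^2.$$
It satisfies the parallelogram law, and $\|X\|_{h'}\le\|X\|_h$ if $h$ divides $h'$. For $0\le i<2^m$, let $X_i(t)$ be the net number of agents that have moved from $i$ to $i+1$ by time $t$, where $0$ and $2^m$ denote the first nodes of the two end combs. Then $X_i$ is $T$-periodic and $\|X_i\|_h\le1$.

Let $A(t)$ be the number of agents in a given branch of order $j$. We claim that
\begin{equation}\label{osc}
\|A\|_{h_j}\ge k/T-1/m.
\end{equation}
At least once per period, every agent enters the branch and stays in it until it reaches the comb. Suppose that $q\ge1$ such entries occur between times $t$ and $t+L_j$, the first in the step after time $t'$. The first of these agents stays in the corridor until time $t+L_j$, so nobody who was inside at time $t'$ can leave. All $q$ entrants are also still inside. Thus $A(t+L_j)\ge A(t')+q$. Since $A$ changes by at most 1 per step,
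$$\sum_{u=0}^{m-1}|A(t+(u+1)h_j)-A(t+uh_j)|\ge q-h_j,$$
and this is also true for $q=0$. The average of $q$ over $t$ is at least $kL_j/T$. Averaging, dividing by $L_j=mh_j$, and applying the Cauchy--Schwarz inequality gives (\ref{osc}).

Let $1\le j\le m$, let $i<2^m$ be a nonnegative multiple of $2^j$, and put $i'=i+2^{j-1}$. Up to a constant, $X_i-X_{i'}$ counts the agents on the nodes $i+1,\dots,i'$ and their branches. This part of the tree consists of one branch of order $j$ and $O(L_{j-1})$ other nodes. Therefore
$$\|X_i-X_{i'}\|_{h_j}\ge k/T-O(1/m),\qquad\|X_i-X_{i'}\|_{h_{j+1}}=O(1/m).$$
The second bound gives $\|(X_i+X_{i'})/2\|_{h_j}\ge\|X_i\|_{h_{j+1}}-O(1/m)$. By the parallelogram law,
$$\max\left\{\|X_i\|_{h_j}^2,\|X_{i'}\|_{h_j}^2\right\}\ge\|X_i\|_{h_{j+1}}^2+\frac{k^2}{4T^2}-O(1/m).$$
Start with $i=0$ and apply this for $j=m,m-1,\dots,1$, each time continuing with the index that attains the maximum. We get $1\ge mk^2/(4T^2)-O(1)$, that is, $T/k=\Omega(\sqrt m)$. \qed

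\section{Optimization problems}

\head{Proof of Theorem \ref{main}}
For a), we may assume $k\le n\le T$. Apply Theorem \ref{lower}. If it returns a skeleton, then Theorem \ref{upper} gives a feasible agency with $\Omega(k)$ agents and time horizon $O((n+T+k\log n)\log n)$, as required.

For b), let $\alpha^*$ be the minimum strength, attained with $k^*$ agents and time horizon $T^*$. A single agent shows that $\alpha^*\le n$, so $T^*\le n^2$. Run a) for all $k\le n$ and $T\le n^2$, and return the agency of least strength that is found. Since agents can be deleted, the run with $k=\min\{k^*,\lceil n/\log n\rceil\}$ and $T=T^*$ succeeds. Its output has strength
$$O\left(\max\left\{\frac nk,\ \frac{T^*+k\log n}{n}\log n\right\}\right)=O(\alpha^*\log n).$$
This proves Theorem \ref{main}. \qed

\medskip

Theorem \ref{gap} limits what skeletons can certify, but it is not a hardness result. The following question remains open.

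\begin{problem}
Can the minimum strength be approximated within a constant factor in polynomial time, at least for trees?
\end{problem}

\end{document}
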